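# Collusion-free Posted Prices with a Returning Bidder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferreira, Gafni and Resnick showed that, for a single bidder with a regular value distribution, posted prices up to the monopoly price resist incentive-compatible and individually rational collusion with the miner. We ask whether this guarantee composes when the same bidder and miner meet in $m$ blocks, with independent values. If participation is judged ex ante, it does not: for identical blocks with a positive continuous density, two blocks leave only the fully burned price. If the bidder must be no worse off whatever her values turn out to be, it composes by an exact rule. Each block has a *load*, and for arbitrary finite-mean distributions the prices resist all randomized collusions if and only if the loads sum to at most one. For identical blocks, such a price obtains a $1-1/m$ fraction of the optimal welfare net of burn, and this is tight. For identical regular blocks, these prices run from the burn to the $m$-firm Cournot price. In that case, with a positive burn and vanishing tips, we also determine the limiting share of the deadweight loss that a colluding miner can capture.

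## 1 Introduction

A transaction fee mechanism (TFM) is asked to be truthful for users, truthful for the miner, and immune to collusion between them [18]. With bounded blocks these demands conflict [5,6,10], even for small coalitions [6,9]. The impossibility proofs assume that colluders trust each other, a point raised in [8,11]. Ferreira, Gafni and Resnick [8] therefore count a collusion only if it is itself incentive-compatible (IC) and individually rational (IR). For one bidder with a regular distribution, they show that every posted price between the burn and the monopoly price is then collusion-free. Positive miner revenue becomes possible, although welfare may be a logarithmic factor below optimal.

Their guarantee concerns one block. A large validator or a sequencer meets the same user many times, and can offer her a deal that spans several blocks. *If the price of each block is collusion-free, are the prices collusion-free together?* Two examples show what can go wrong.

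**Example 1.1 (Prepayment, informal).** The buyer's value in each of two blocks is uniform between 0 and 10 USD. The price is 2 USD, well below the monopoly price, and nothing is burned. The seller offers a voucher for free inclusion in the second block, at its fair price of 1.80 USD. Each voucher displaces only 1.60 USD of expected revenue. The seller gains, and the buyer loses nothing on average. However, a buyer whose second value turns out to be low is worse off than under the protocol.

**Example 1.2 (A loyalty coupon, informal).** The value is now 10 USD with probability $1/2$, 8 USD with probability $1/10$, and 0 otherwise. The price is 10 USD, which earns 5 USD per block. A price of 8 USD earns only 4.80 USD, so in one block the seller refuses to collude.

Over two blocks, the seller offers the first inclusion for 8 USD, or for 9 USD together with a coupon that lowers the second price to 8 USD. The coupon is worth exactly 1 USD. A buyer with first value 10 takes it, and a buyer with first value 8 does not. No buyer is ever worse off than under the protocol. The seller earns $5.30+4.90=10.20$ USD instead of 10.

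The second example contains our main idea. A discount creates new trades, but it also leaves a rent to buyers who would have paid the full price. That rent can be paid in the form of a later discount, which creates new trades again. So the miner pays the rent once and uses it in every block. We define the *load* of a block as the most welfare that a unit of rent can create in it, and show that loads add up exactly.

The tools for building such deals are known. Linking independent decisions relaxes incentive constraints [13] and raises revenue under ex-post participation [17]. Ashlagi, Daskalakis and Haghpanah [4] and Mirrokni, Paes Leme, Tang and Zuo [15] characterize optimal dynamic mechanisms by a dynamic program over a scalar balance. Our Lemmas 3.2 and 3.3 adapt their decomposition and their bank accounts. Their buyer's outside option is zero, whereas ours is the protocol, and we obtain closed-form conditions for when it can be improved upon.

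In static pricing, Willig [19] showed that a uniform price above cost for a divisible good is Pareto dominated by a nonlinear tariff. First-order tests for profitable bundling appear in [2,14], and Appendix B uses the same perturbations. Such tests show that a particular deal is profitable. To our knowledge, the converse proved here, which excludes all deals, is new, as is the additive rule for general distributions. The distinction between ex-ante and interim efficiency is due to Holmström and Myerson [12]. Cournot outcomes are known to maximize a weighted sum of profit and consumer surplus [3], and their efficiency is studied in [1].

### 1.1 Our Results

Throughout, there is one bidder, one miner, and independent values with finite means. We first take the ex-ante IR notion of [8]. For identical blocks with a positive continuous density, no price above the burn survives two blocks (Proposition 3.5). The zero-revenue barrier thus returns.

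We then take ex-interim IR, under which the bidder may not lose at any sequence of values. This excludes Example 1.1 but not Example 1.2.

- **Regular distributions.** Prices $p_t$ with burns $\beta_t$ are collusion-free exactly when
$$\sum_{t=1}^m (p_t-\beta_t)\frac{f_t(p_t)}{1-F_t(p_t)}\le 1,$$
whether or not collusions may randomize (Theorem 3.6). For identical blocks, the monopoly price of [8] is replaced by the $m$-firm Cournot price. The miner's total revenue is then bounded independently of $m$ (Corollary 3.7).
- **Arbitrary distributions.** Against randomized collusions, prices are collusion-free exactly when their loads sum to at most 1 (Theorem 3.10).
- **Welfare.** For $m\ge2$ identical blocks, a price that resists randomized collusions obtains a $1-1/m$ fraction of the optimal welfare net of burn, and this is tight (Theorem 3.13). A second block therefore reduces the logarithmic gap of [8] to a factor of 2.
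- **Size of the gain.** For identical regular blocks with a positive burn and vanishing tips, we find the limiting share of the deadweight loss that the miner can capture. It rises from 0 to 1 at tips of order $1/\sqrt m$ (Theorem 3.14).

## 2 Model and Preliminaries

### 2.1 Transaction Fee Mechanisms

One miner builds blocks $t=1,\dots,m$. At the start of block $t$, the bidder privately learns her value $v_t\sim F_t$ for inclusion in it. The values are independent and non-negative, with finite means. Both parties maximize expected total utility.

In block $t$ the protocol posts a price $p_t$ with a burn $\beta_t\in[0,p_t]$. This is the form of the collusion-resistant single-bidder mechanisms characterized in [8]. A bid of at least $p_t$ is included and pays $p_t$, and the miner keeps the *tip* $\tau_t=p_t-\beta_t$. The blocks are *identical* if $(F_t,p_t,\beta_t)$ does not depend on $t$. We drop the index when discussing one block or identical blocks.

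**Definition 2.1.** Let $M=\sup\operatorname{Supp}F\le\infty$. We call $F$ *smooth* if it has a density $f$ that is continuous and positive on $[0,M)$. A smooth $F$ is *regular* if $\phi(v)=v-\frac{1-F(v)}{f(v)}$ is non-decreasing. In statements about smooth distributions we assume $p<M$.

### 2.2 Incentive-Compatible and Individually-Rational Collusion

**Definition 2.2 (Collusion).** In each block the bidder makes a report $b_t\ge0$. A collusion chooses the on-chain bid, if any, and a transfer between the two parties, as a function of the reports so far. A *randomized* collusion may also use coins, which can be tossed after the report.

We describe the result by the inclusion indicator $X_t$ and the bidder's net payment $P_t$. The bidder's utility is $\sum_t(v_tX_t-P_t)$, and the miner's is $\sum_t(P_t-\beta_tX_t)$. We assume that payments are integrable, and require a truthful bidder's utility to be non-negative ex post.

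As in [8], agreed transfers are enforced, and the miner may omit a report, which replaces it by 0. We also keep the convention of [8] that a block with a second bid includes nothing. A fake bid is therefore treated as an omission.

**Definition 2.3 (IC).** A collusion is *incentive-compatible* if, after every history, truthful reporting maximizes the bidder's expected utility, and the miner, having seen the current report, cannot raise its expected utility by omissions.

Let $U(\mathbf v)$ be the truthful bidder's utility at values $\mathbf v$, averaged over the coins. Her *rent* is
$$w(\mathbf v)=U(\mathbf v)-\sum_t(v_t-p_t)^+.$$
The miner's *gain* $G$ is its expected utility under the collusion minus its expected utility under the protocol. Transfers cancel in the joint utility, so
$$G=\sum_t E\big[(v_t-\beta_t)(X_t-1[v_t\ge p_t])\big]-E[w].\tag{1}$$

**Definition 2.4 (IR).** A collusion with $G\ge0$ is *ex-ante IR* if $E[w]\ge0$. It is *ex-interim IR* if $w(\mathbf v)\ge0$ for every $\mathbf v\in\mathbb R_+^m$. The prices are *ex-ante (ex-interim) collusion-free* if no IC and ex-ante (ex-interim) IR collusion has $G>0$. Collusions may be randomized unless we say otherwise.

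*Remark 2.5.* The ex-interim notion, suggested in [8, Remark 2.13], conditions on the bidder's type. Here her type is the whole sequence $\mathbf v$. If $G>0$, a small signing bonus makes both parties strictly better off.

## 3 The Returning Bidder Case

We begin by describing what a collusion can do within one block.

**Definition 3.1 (Offer).** An *offer* is a pair of functions $(r,y)$ on $\mathbb R_+$ such that $x(v)=1[v\ge p]+y(v)$ lies in $[0,1]$, and $u(v)=(v-p)^++r(v)$ satisfies
$$u(v)\ge u(b)+(v-b)x(b)\qquad\text{for all }v,b\ge0.\tag{2}$$
Its *welfare effect* is $\Delta(y)=E[(v-\beta)y(v)]$.

By Myerson's lemma [16], condition (2) holds exactly when $x$ is non-decreasing and $r(v)=r(0)+\int_0^vy$. Note that $y\ge0$ on $[0,p)$ and $y\le0$ on $[p,\infty)$.

**Lemma 3.2.** *Fix an IC collusion, a block $t$, and values $v_{<t}$. Then*
$$r_t(v)=E[w\mid v_{<t},v_t=v],\qquad y_t(v)=E[X_t\mid v_{<t},v_t=v]-1[v\ge p_t]$$
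*form an offer. Moreover, $G=\sum_tE[\Delta_t(y_t)]-E[w]$ and $E[r_t(v_t)]=E[w]$.*

*Proof.* Suppose a bidder with $v_t=v$ reports $b$ in block $t$ and is truthful elsewhere. Her expected utility is that of a truthful bidder with $v_t=b$, plus $(v-b)$ times her inclusion probability in block $t$. By independence, the terms $E[(v_s-p_s)^+\mid v_{\le t}]$ with $s\ne t$ do not depend on $v_t$. So IC gives (2). The two identities follow from (1) and iterated expectation. ∎

Conversely, offers can be chained. An *account* starts with a balance $B_0$. In block $t$ it selects, from the earlier reports, an offer $(r_t,y_t)$ with $E_{v\sim F_t}[r_t(v)]=B_{t-1}$. Given the report $b_t$, it does three things:

- It includes the bidder with probability $1[b_t\ge p_t]+y_t(b_t)$.
- It charges her $b_tX_t-(b_t-p_t)^+$.
- It sets $B_t=r_t(b_t)$.

After the last block, the miner pays $B_m$ to the bidder.

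**Lemma 3.3.** *An account is IC for the bidder, and has $w=B_m$ and $G=\sum_tE[\Delta_t(y_t)]-B_0$. It is IC for the miner if, after every history, the function*
$$\pi_t(b)=\tau_t1[b\ge p_t]+(b-\beta_t)y_t(b)-r_t(b)+\Gamma_t(b)\tag{3}$$
*is minimized at $b=0$. Here $\Gamma_t(b)=E[\sum_{s>t}\Delta_s(y_s)\mid b_{<t},b_t=b]$.*

*Proof.* Apart from the final payment, a truthful bidder gets exactly $(v_t-p_t)^+$ in block $t$. Hence $w=B_m$. The balance is a martingale under truthful reports, so (1) gives the formula for $G$.

Suppose both parties are honest after block $t$. Then the expected final payment is $r_t(b_t)$. Up to a constant, a bidder with value $v$ who reports $b$ expects $u(b)+(v-b)x(b)$, which is maximized at $b=v$ by (2). Up to a constant, the miner expects $\pi_t(b)$ if it passes on the report and $\pi_t(0)$ if it omits it. Backward induction completes the proof. ∎

If $B_m\ge0$ always, the bidder does at least as well as under the protocol in every block and for every outcome of the coins.

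The simplest offers are *discounts*. For $d\in[0,\tau]$, define
$$\delta(v,d)=(v-p+d)^+-(v-p)^+,\qquad S(d)=E[\delta(v,d)],\qquad D(d)=E\big[(v-\beta)1[p-d\le v<p]\big].$$
The discount $d$ at balance $B$ is the offer with $y(v)=1[p-d\le v<p]$ and $r(v)=B+\delta(v,d)-S(d)$. Its welfare effect is $D(d)\ge0$.

**Lemma 3.4.** *An account that uses only discounts is deterministic. It is IC if every discount after a report of $0$ is set to $0$.*

*Proof.* Up to a constant, (3) equals $(\tau_t-d_t)1[b\ge p_t-d_t]+\Gamma_t(b)$. Both terms are non-negative, and both vanish at $b=0$. ∎

For smooth distributions a report of 0 has probability zero, so this clause changes no expectation. We include it in every discount account below.

We now show that ex-ante collusion-freeness does not compose.

**Proposition 3.5.** *For $m\ge2$ identical blocks with a smooth distribution, the price is ex-ante collusion-free if and only if $p=\beta$. This also holds if only deterministic collusions are allowed.*

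*Proof.* If $p=\beta$, every term of the sum in (1) is non-positive. Hence $G\le-E[w]\le0$.

If $p>\beta$, choose $d\in(0,\tau]$ with $p+d<M$. Follow the protocol, except that a bidder who reports $b_1\ge p+d$ pays an extra $S(d)$ in block 1 and faces the price $p-d$ in block 2. The fee equals her expected benefit, so truthful reporting is optimal and $E[w]=0$. Since $S(d)\le d$, her utility is non-negative in each block.

An omission in block 1 costs the miner $\tau1[b_1\ge p]+D(d)1[b_1\ge p+d]$ in expectation. A later omission forfeits a non-negative tip. So the collusion is IC, and $G=(1-F(p+d))D(d)>0$. ∎

We turn to ex-interim IR. For a smooth distribution, define the *local load*
$$\lambda=\lim_{d\downarrow0}\frac{D(d)}{S(d)}=\frac{\tau f(p)}{1-F(p)},$$
with $\lambda=0$ when $\tau=0$.

**Theorem 3.6.** *If every $F_t$ is regular, the prices are ex-interim collusion-free if and only if $\sum_t\lambda_t\le1$. This also holds if only deterministic collusions are allowed.*

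*Proof.* Suppose $\sum_t\lambda_t\le1$, and fix a block. Since $\lambda\in[0,1]$, the function
$$\psi(v)=v-\beta-\lambda\frac{1-F(v)}{f(v)}=\lambda\phi(v)+(1-\lambda)v-\beta\tag{4}$$
is non-decreasing. Also $\psi(p)=0$, so $\psi y\le0$ on $[0,M)$ for every offer. If $r\ge0$, it follows that
$$\Delta(y)\le\lambda\int_0^M(1-F(v))y(v)\,dv=\lambda\big(E[r]-r(0)\big)\le\lambda E[r].$$
Under ex-interim IR, the offers of Lemma 3.2 have $r_t\ge0$. Therefore $G\le(\sum_t\lambda_t-1)E[w]\le0$.

Suppose $\sum_t\lambda_t>1$. Start an account with $B_0=\varepsilon$. In blocks with $\tau_t=0$, give no discount. In every other block, spend the whole balance by choosing $d_t$ with $S_t(d_t)=B_{t-1}$. Then $B_t=\delta_t(b_t,d_t)\in[0,d_t]$.

The function $S_t$ is continuous, and $S_t(d)\ge d(1-F_t(p_t))$. By induction, for small $\varepsilon$ all these discounts exist and satisfy
$$d_t\le\frac{\varepsilon}{\prod_s(1-F_s(p_s))}\le\tau_t.$$
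Thus $D_t(d_t)=(\lambda_t+o(1))B_{t-1}$ as $\varepsilon\to0$, uniformly over histories. Since $E[B_{t-1}]=\varepsilon$, Lemmas 3.3 and 3.4 give a deterministic IC collusion with $w\ge0$ and
$$G=\varepsilon\Big(\sum_t\lambda_t-1+o(1)\Big)>0.\qquad∎$$

For $m=1$ this gives the prices from the burn to the monopoly price, as in [8, Theorem 3.5]. For $m\ge2$, let $\mu_m(\beta)$ solve
$$p-\beta=\frac{1-F(p)}{m\,f(p)}.\tag{5}$$
This is the equilibrium condition for $m$ symmetric Cournot firms with marginal cost $\beta$ and demand $1-F$.

**Corollary 3.7.** *For $m\ge2$ identical regular blocks, the ex-interim collusion-free prices are exactly $[\beta,\mu_m(\beta)]$. At these prices, the miner's total expected revenue is at most a constant depending only on $F$ and $\beta$. At $\mu_m(\beta)$, it tends to $(1-F(\beta))^2/f(\beta)$ as $m\to\infty$.*

*Proof.* The left side of (5) minus the right side is $\frac1m\phi(p)+(1-\frac1m)p-\beta$. This is continuous and strictly increasing. It is negative at $\beta$ and positive at a monopoly price $\mu$, where $\phi(\mu)=\beta$. So (5) has a unique root, and $m\lambda\le1$ exactly when $p\le\mu_m(\beta)$.

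The total revenue is $m\tau(1-F(p))=m\lambda(1-F(p))^2/f(p)$, and $1/f$ is bounded on $[\beta,\mu]$. This gives the constant bound. By (5) it also gives $\mu_m(\beta)\to\beta$, and the limit follows. ∎

For general distributions, small discounts need not be the best use of rent. We must also consider large discounts, and lotteries between a price below $p$ and a price above it.

**Definition 3.8 (Load).** For $\beta\le a<p<c\le\infty$, the *tent* $T_{a,c}$ is the function that vanishes on $[0,a]$, rises linearly to 1 at $p$, falls linearly to 0 at $c$, and vanishes afterwards. If $c=\infty$, it equals 1 on $[p,\infty)$. Write $T'$ for the right derivative. The *load* of the block is
$$\theta=\inf\{\rho\ge0:\ \Delta(T')\le\rho\,E[T]\text{ for every tent }T\}\in[0,\infty].$$
If $p=\beta$ there are no tents, and $\theta=0$.

**Lemma 3.9.** *If $\theta<\infty$, every offer with $r\ge0$ satisfies $\Delta(y)\le\theta E[r]$.*

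*Proof.* Values below $\beta$ contribute non-positively to $\Delta(y)$. Replacing $x$ by its right-continuous version leaves $r$ unchanged and can only increase $y$. So it suffices to bound $E[(v-\beta)y(v)1[v\ge\beta]]$ for right-continuous $y$.

Let $H=r(p)$ and $h=r(p)-r(\beta)$, so that $0\le h\le H$. If $h=0$, then $y\le0$ on $[\beta,\infty)$ and we are done. Assume $h>0$.

On $[\beta,p)$, the function $y$ is non-negative and non-decreasing, with integral $h$. Write $y(v)=\nu([\beta,v])$, and draw $a$ from the probability measure $(p-a)\nu(da)/h$.

On $[p,\infty)$, the function $-y$ is non-negative and non-increasing. Its integral is at most $H$, because $r\ge0$. Write $-y(v)=\nu'((v,\infty))$ for a measure $\nu'$ on $(p,\infty)$. Independently of $a$, draw $c$ from $(c-p)\nu'(dc)/H$, placing the remaining probability at $\infty$.

Set $\tilde r=h\,E_{a,c}[T_{a,c}]$ and $\tilde y=h\,E_{a,c}[T'_{a,c}]$. Then
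$$(\tilde r,\tilde y)=\begin{cases}(0,0)&\text{on }[0,\beta),\\ (r-r(\beta),\,y)&\text{on }[\beta,p),\\ \frac hH\,(r,y)&\text{on }[p,\infty).\end{cases}$$
So $\tilde r\le r$ everywhere, and $\tilde y\ge y$ on $[\beta,\infty)$. Averaging the inequality that defines $\theta$ gives
$$E\big[(v-\beta)y(v)1[v\ge\beta]\big]\le\Delta(\tilde y)\le\theta E[\tilde r]\le\theta E[r].\qquad∎$$

**Theorem 3.10.** *For arbitrary distributions $F_t$ with finite means, the prices are ex-interim collusion-free against randomized collusions if and only if $\sum_t\theta_t\le1$.*

*Proof.* If $\sum_t\theta_t\le1$, Lemmas 3.2 and 3.9 give $G\le(\sum_t\theta_t-1)E[w]\le0$.

Suppose $\sum_t\theta_t>1$. By Definition 3.8, there are a set $I$ of blocks, tents $T_t$, and constants $\kappa_t>0$ such that the numbers
$$\rho_t=\frac{\Delta_t(T_t')}{E[T_t]+\kappa_t},\qquad t\in I,$$
are positive and sum to more than 1. For $t\in I$, put $g_t=(T_t+\kappa_t)/(E[T_t]+\kappa_t)$. For $t\notin I$, put $g_t=1$ and $\rho_t=0$. Each $g_t$ is positive and bounded, has mean 1, and is minimized at 0.

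Run the account with $B_0=\varepsilon$ and $(r_t,y_t)=B_{t-1}(g_t,g_t')$. Its balance is
$$B_t=\varepsilon\prod_{s\le t}g_s(b_s),$$
which is positive and uniformly $O(\varepsilon)$. If $T_t=T_{a,c}$, the inclusion probability takes the constant values $0$, $O(\varepsilon)$, $1-O(\varepsilon)$ and $1$ on the successive intervals cut out by $a,p_t,c$. For small $\varepsilon$ it is non-decreasing and lies in $[0,1]$, so $(r_t,y_t)$ is an offer. By Lemma 3.3, the account is IC for the bidder, $w>0$, and $G=\varepsilon(\sum_t\rho_t-1)>0$.

It remains to check (3). The term $\Gamma_t(b)=B_{t-1}g_t(b)\sum_{s>t}\rho_s$ is minimized at 0. Also $\beta_tg_t'(0)=0$, since a tent starts at $a\ge\beta_t$. So the other terms of $\pi_t(b)-\pi_t(0)$ add up to
$$\tau_t1[b\ge p_t]+B_{t-1}\big[(b-\beta_t)g_t'(b)-g_t(b)+g_t(0)\big].$$
For $t\notin I$ the bracket is zero. For $t\in I$ there are three cases:

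- If $b<a$, the bracket is zero.
- If $a\le b<p_t$, the bracket equals $(a-\beta_t)g_t'(b)\ge0$.
- If $b\ge p_t$, the bracket is bounded uniformly in $b$, because $g_t'$ has bounded support. The whole expression is then at least $\tau_t-O(\varepsilon)>0$.

Hence the account is IC for the miner when $\varepsilon$ is small. ∎

**Example 3.11 (The motivating examples, formal).** Example 1.1 is the collusion of Proposition 3.5 with $d=2$, where the voucher is sold to bidders with $v_1\ge4$. The local load is $1/4$, so the price is ex-interim collusion-free for up to four blocks and not for five. For this distribution, $\mu_m(0)=10/(m+1)$.

Up to the timing of payments, Example 1.2 is the account with $B_0=1$, $d_1=2$ and $d_2=2\cdot1[b_1\ge10]$. The best tent is $T_{8,\infty}$, which gives $\theta=4/5$. So one block is collusion-free and two are not.

*Remark 3.12.* The load is unchanged if values, price and burn are multiplied by a common positive factor. It is also unchanged if $F$ is mixed with a point mass at 0 of weight less than 1. So the condition of Theorem 3.10 is not relaxed by a common discount factor, or by the bidder rarely needing a transaction.

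We next consider welfare. Let $W(p)=E[(v-\beta)1[v\ge p]]$ be the welfare per block net of burn. It is maximized at $p=\beta$, and for $\beta=0$ it is the welfare studied in [8]. In one block, a collusion-free price can be a factor $\Omega(\log M)$ from optimal [8, Corollary 3.8].

**Theorem 3.13.** *Take $m\ge2$ identical blocks with any finite-mean distribution. If $p$ is ex-interim collusion-free against randomized collusions, then*
$$W(p)\ge\Big(1-\frac1m\Big)W(\beta).$$
*For every $m\ge2$, the constant is best possible.*

*Proof.* We may assume $p>\beta$. The tent $T=T_{\beta,\infty}$ satisfies
$$\tau\Delta(T')=W(\beta)-W(p),\qquad\tau E[T]=E\big[\min\{(v-\beta)^+,\tau\}\big]\le W(\beta).$$
Theorem 3.10 gives $\theta\le1/m$. Hence $W(\beta)-W(p)\le W(\beta)/m$.

For tightness, let $\beta=0$ and $p=M$. Let $v$ be supported on $[1,M]$, with $\Pr[v\ge s]=s^{-1/m}$ there. For every tent $T=T_{a,c}$,
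$$(M-a)\Delta(T')\le E\big[v\,1[a\le v<M]\big]\le\frac1m\int_a^M\Pr[v\ge s]\,ds=\frac{M-a}{m}E[T].$$
So $\theta\le1/m$, and the price is collusion-free. Finally,
$$W(M)=M^{1-1/m},\qquad W(0)=1+\frac m{m-1}\big(M^{1-1/m}-1\big),$$
and the ratio tends to $1-1/m$ as $M\to\infty$. ∎

Corollary 3.7 allows only tips of order $1/m$, but it treats every positive gain as a violation. Our last result measures the gain. For identical blocks, let $G_m$ be the supremum of $G$ over IC and ex-interim IR collusions. Let $L_m=mD(\tau)$ be the protocol's total deadweight loss. By (1), $0\le G_m\le L_m$.

**Theorem 3.14.** *Fix a regular $F$ and a burn $0<\beta<M$. Put $q=1-F(\beta)$ and $\sigma^2=q(1-q)$. Consider $m$ identical blocks with tip $\tau=\tau(m)>0$, where as $m\to\infty$,*
$$\tau\to0\qquad\text{and}\qquad\frac{\tau f(\beta)\sqrt m}{\sigma}\to z\in[0,\infty].$$
*Let $Z$ be a standard normal variable. For $0<z<\infty$,*
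$$\frac{G_m}{L_m}\to\operatorname{Var}\big(\max\{Z,k\}\big),\qquad\text{where }k\text{ solves }E[\max\{Z,k\}]=\frac1z.$$
*The limit is $0$ for $z=0$ and $1$ for $z=\infty$. Deterministic collusions attain these limits. If $z=0$, then moreover $G_m\le\exp(-\Omega(1/(m\tau^2)))$.*

The proof is in Appendix A. For example, at $z=\sqrt{2\pi}$ the miner can capture a share $\frac12-\frac1{2\pi}\approx0.34$. For $0<\epsilon<1/2$, a tip of $m^{-1/2-\epsilon}$ gives the miner a total revenue of order $m^{1/2-\epsilon}$, while its gain from colluding is at most $\exp(-\Omega(m^{2\epsilon}))$.

## A The Gain from Collusion over Many Blocks

We prove Theorem 3.14. By continuity of $f$, we have $L_m\sim mf(\beta)\tau^2/2$. Let
$$\xi_t=1[v_t\ge\beta],\qquad Z_m=\frac{1}{\sigma\sqrt m}\sum_t(\xi_t-q).$$

Fix a real $k$. The map $\max\{\cdot,k\}$ is non-decreasing and 1-Lipschitz. So the martingale $E[\max\{Z_m,k\}\mid\xi_{\le t}]$ has increments $\alpha_t(\xi_t-q)/(\sigma\sqrt m)$, where $\alpha_t\in[0,1]$ depends only on $\xi_{<t}$. Since $\max\{Z_m,k\}+\min\{Z_m,k\}=Z_m+k$, the corresponding coefficients for the minimum are $1-\alpha_t$. Orthogonality of the increments gives
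$$\frac1m\sum_tE[\alpha_t^2]=\operatorname{Var}(\max\{Z_m,k\}),\qquad\frac1m\sum_tE[(1-\alpha_t)^2]=\operatorname{Var}(\min\{Z_m,k\}).\tag{6}$$

By the central limit theorem and $E[Z_m^2]=1$, we can couple $Z_m$ with $Z$ so that $E[(Z_m-Z)^2]\to0$. Hence the means and variances of these maxima and minima converge to their Gaussian counterparts, uniformly in $k$.

**Upper bound.** For large $m$ we have $\lambda\le1$. Put $z_m=\lambda\sigma\sqrt m/(1-q)$, so that $z_m\to z$. Choose $k=k_m$ with $E[\max\{Z_m,k_m\}]=1/z_m$. As a multiplier for the constraint $w\ge0$, we use
$$\Lambda=z_m(k_m-Z_m)^+.$$
It is non-negative and has mean 1. Since $\Lambda=z_m(k_m-\min\{Z_m,k_m\})$,
$$\Lambda-1=-\frac{\lambda}{1-q}\sum_t(1-\alpha_t)(\xi_t-q).$$

Define $K(s)=E[(1[v\ge\beta]-q)1[v>s]]/(1-q)$. Then $K\ge0$, and $K(s)=1-F(s)$ for $s\ge\beta$. For any IC and ex-interim IR collusion, the offers of Lemma 3.2 satisfy
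$$E[(\xi_t-q)w\mid v_{<t}]=(1-q)\int_0^My_t(s)K(s)\,ds.$$
It follows that
$$G\le G+E[\Lambda w]=\sum_tE\int_0^My_t(s)\Big[(s-\beta)f(s)-(1-\alpha_t)\lambda K(s)\Big]ds.\tag{7}$$

For $s<\beta$, the bracket is non-positive and $y_t\ge0$. For $s\ge p$, the bracket is at least $\psi(s)f(s)\ge0$ by (4), and $y_t\le0$. So only $s\in[\beta,p)$ can contribute positively.

On that interval, $y_t\in[0,1]$ and $\lambda K(s)\ge\tau f(p)$. The bracket is therefore at most $f(\beta)\big(s-\beta-(1-\alpha_t)\tau\big)+o(\tau)$. Its positive part integrates to at most $f(\beta)\alpha_t^2\tau^2/2+o(\tau^2)$, uniformly in $\alpha_t$. By (6),
$$G_m/L_m\le\operatorname{Var}(\max\{Z_m,k_m\})+o(1).$$

The map $k\mapsto E[\max\{Z,k\}]$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$. So $k_m$ tends to the $k$ of the theorem when $0<z<\infty$, and to $+\infty$ when $z=0$. This proves the upper bound in both cases. For $z=\infty$ it follows from $G_m\le L_m$.

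**The exponential bound.** Let $z=0$. On $[\beta,p)$ we have $\psi\le0$, so the bracket in (7) is at most $\alpha_t\lambda$. Hence $G_m\le\lambda\tau\sum_tE[\alpha_t]$.

Changing $\xi_t$ can affect $\max\{Z_m,k_m\}$ only if $Z_m>k_m-1/(\sigma\sqrt m)$. So $E[\alpha_t]$ is at most the probability of this event. Moreover,
$$1/z_m\le k_m^++E[Z_m^+]\le k_m^++1/2,$$
so $k_m-1/(\sigma\sqrt m)\ge1/(2z_m)$ for large $m$. Hoeffding's inequality gives
$$G_m\le m\lambda\tau\exp\big(-\sigma^2/(2z_m^2)\big).$$
This is the claimed bound, since $m\lambda\tau\to0$ and $z_m^2=\Theta(m\tau^2)$.

**Lower bound.** Let $z>0$. The account will track a call option on the number of blocks with $v_t\ge\beta$, using the binomial hedge of [7] as its discount. Fix a real $k$ and $\eta>0$. Put $A=\tau\sigma\sqrt m$ and
$$C_t=A\,E[(Z_m-k)^+\mid\xi_{\le t}]\ge0.$$
Then $C_t-C_{t-1}=\alpha_t\tau(\xi_t-q)$.

Start with $B_0=C_0+\eta A$. Use the discount $d_t=\alpha_t\tau$, computed from the reports, until the balance first falls below $\tau$. Give no discounts afterwards. One block lowers the balance by at most $\tau$, so $B_m\ge0$ always. By Lemma 3.4, the account is deterministic and IC.

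We show that stopping is unlikely. Without stopping, the balance would be $C_t+\eta A+N_t$. Here $N_t$ is the martingale whose increments are $\delta(v_t,d_t)-d_t\xi_t$ minus their conditional means. These variables are bounded by $\tau$ in absolute value, and vanish unless $\beta\le v_t<p$. Thus
$$E[N_m^2]\le m\tau^2\big(F(p)-F(\beta)\big)=o(A^2).$$
Since $\tau=o(A)$, Doob's maximal inequality shows that the account stops with probability $o(1)$. Stopping therefore reduces $\sum_tE[D(d_t)]$ by $o(L_m)$.

Uniformly in $\alpha\in[0,1]$, we have $D(\alpha\tau)/D(\tau)=1-(1-\alpha)^2+o(1)$. Also $A/L_m\to2/z$. Apply Lemma 3.3 and (6), and then let $\eta\to0$. This gives
$$\liminf_m\frac{G_m}{L_m}\ge1-\operatorname{Var}(\min\{Z,k\})-\frac2zE[(Z-k)^+].\tag{8}$$

If $z=\infty$, let $k\to-\infty$ to obtain 1. Otherwise take the $k$ of the theorem, for which $E[(k-Z)^+]=1/z$. Since $(Z-k)^+(k-Z)^+=0$,
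$$\operatorname{Cov}(\max\{Z,k\},\min\{Z,k\})=E[(Z-k)^+]\,E[(k-Z)^+]=\frac1zE[(Z-k)^+].$$
The maximum and minimum sum to $Z+k$, which has variance 1. So the right side of (8) equals $\operatorname{Var}(\max\{Z,k\})$. ∎

## B Values Known in Advance

Suppose instead that the bidder knows all $m$ values at the start and reports them at once, and that the miner may omit any subset of the reports. This also models a bidder with $m$ separately priced transactions that all fit in one block.

**Proposition B.1.** *Proposition 3.5 and Theorem 3.6 hold in this model as well.*

*Proof.* Equation (1) and Lemma 3.2 hold with the same proofs, so both arguments for collusion-freeness carry over. It remains to give the collusions. Both are deterministic menus that allow buying nothing. They are therefore IC for the bidder and give her non-negative utility.

*Ex-interim IR.* Suppose $\sum_t\lambda_t>1$. Let $I=\{t:\tau_t>0\}$ and $Q=\prod_{t\in I}(1-F_t(p_t))$. Keep the protocol's prices, and add a rebate $\varepsilon<\min_{t\in I}\tau_t$ for buying all of $I$. Then $w\ge0$.

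With probability $Q$, the bidder would have bought all of $I$ anyway, and the miner loses $\varepsilon$. For each $t\in I$, consider the event that $v_t\in[p_t-\varepsilon,p_t)$ and all other values in $I$ exceed their prices. It has probability $\varepsilon Qf_t(p_t)/(1-F_t(p_t))+o(\varepsilon)$, and on it the miner gains $\tau_t-\varepsilon$. All other changes have probability $O(\varepsilon^2)$. So for small $\varepsilon$,
$$G=\varepsilon Q\Big(\sum_t\lambda_t-1\Big)+o(\varepsilon)>0.$$
Omissions only shrink the purchased set. If they save the rebate, they forfeit a tip larger than $\varepsilon$. So the collusion is IC for the miner.

*Ex-ante IR.* Take identical smooth blocks with $\tau>0$, and write $s=1-F(p)$. In the first two blocks, charge $p+\varepsilon$ for one inclusion and $2p-\kappa\varepsilon$ for both, for a constant $\kappa>0$.

The threshold for buying one inclusion is $p+\varepsilon$ when the other value is below $p-(\kappa+1)\varepsilon$. It is $p-(\kappa+1)\varepsilon$ when the other value is above $p+\varepsilon$, and it lies between the two otherwise. Hence
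$$E[w]=\varepsilon\big(\kappa s^2-2s(1-s)\big)+o(\varepsilon),$$
$$G+E[w]=2\varepsilon\tau f(p)\big((\kappa+1)s-(1-s)\big)+o(\varepsilon).$$
At $\kappa=2(1-s)/s$, the coefficients of $\varepsilon$ are $0$ and $2\tau f(p)>0$. So a slightly larger $\kappa$ and a small $\varepsilon$ make both $E[w]$ and $G$ positive.

Omissions cannot increase the number of inclusions bought. The miner's profits from zero, one and two inclusions satisfy $0<\tau+\varepsilon<2\tau-\kappa\varepsilon$. So this collusion is also IC for the miner. ∎
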